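# Tunable Band Rejection With Compressive Measurements

Claude

*Autonomous unpublished manuscript*

***Abstract*—Interference in a known subspace can be cancelled directly from compressive measurements, but with standard random matrices each cancelled dimension uses up one measurement. We show that this cost is avoidable when the interference occupies a fixed number $B$ of bands and the signal stays more than $\epsilon$ times the width of each band away from it. The bands are chosen after acquisition and may have any width and power. Consider $K$-sparse signals of length $N$, and let $L=\ln(N/K)$. For $K\ge2$ and $N/K\ge(4/\epsilon)^{2B+2}$, we prove that $\Theta(KL^{B+1}/\epsilon^B)$ measurements are necessary and sufficient to cancel the bands exactly while stably embedding the signals. We also determine the price in signal-to-noise ratio (SNR). The largest fraction of the SNR that can be guaranteed with $M$ measurements, over all matrices and all detectors, is asymptotic to $(M/N)(\ln(M/K)/L)^B$. This holds when $N$ is a power of two, $M=o(N)$, $\epsilon\to0$, and $\ln(L/\epsilon)=o(\ln(M/K))$.**

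***Index Terms*—Compressive sensing, compressive signal processing, filtering, interference cancellation, lower bounds, matrix entropy, signal detection.**

## I. Introduction

### A. From Subspace Cancellation to Band Rejection

A digital receiver can postpone decisions. Once the Nyquist-rate samples are stored, a band-stop filter can be placed anywhere and given any width. A compressive receiver stores only $M\ll N$ linear measurements of a length-$N$ signal, and it is natural to ask how much of this freedom it keeps.

Davenport, Boufounos, Wakin, and Baraniuk [1] showed that detection and filtering can both be carried out on the measurements themselves. Their detector retains about a fraction $M/N$ of the SNR. Their filter removes a known $K_I$-dimensional interference subspace by an orthogonal projection, and it leaves a stable embedding of the signals of interest.

Their analysis assumes that the measurement matrix stably embeds the interference as well, so it requires $M>K_I$. For Gaussian matrices this restriction is real. Any $M$ columns span the measurement space, so rejecting one band of width $M$ removes everything.

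This paper determines how far one can go with other matrices. We allow a fixed number $B$ of interfering bands of arbitrary widths. As in classical filter design, we give up a guard band on either side of each one, of relative width $\epsilon\in(0,1]$. For $K$-sparse signals, write

$$L=\ln(N/K),\qquad m=\ln(M/K).$$

We obtain two laws.

1) Exact cancellation with a stable embedding of the signals takes $\Theta(KL^{B+1}/\epsilon^B)$ measurements, provided that $K\ge2$ and $N/K\ge(4/\epsilon)^{2B+2}$ (Theorem 2). The widths of the bands do not appear.

2) Against interference of unrestricted power, the best guaranteed fraction of the SNR is
$$(1+o(1))\,\frac MN\left(\frac mL\right)^B \tag{1}$$
when $N$ is a power of two, $M=o(N)$, $\epsilon\to0$, and $\ln(L/\epsilon)=o(m)$. For fixed $\epsilon$, large $L$, and $N$ a power of two, the same expression is correct up to a constant factor throughout $KL^{B+2}\le M\le N$ (Corollary 1).

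### B. Relevance

The motivating application in [1] is a wideband monitor that observes many transmitters at once. An unwanted transmitter may occupy far more frequency bins than the monitor has measurements. Our construction cancels it even if it fills half the spectrum, and it does so mostly by discarding measurements.

Law (1) prices this flexibility. For example, when $M/K=\sqrt{N/K}$, each tunable band costs asymptotically 3 dB. No choice of matrix and no nonlinear processing reduces that loss.

### C. Related Work

Chang and Wu [2] sharpened the embedding constant of the filter in [1], and Jacques [3] related it to recovery with partially known support. Davenport and Wakin [4] discussed its use for analog bands. In these works the interference has dimension, or effective dimension, below $M$. Pierzchlewski *et al.* [5] designed sampling patterns for interference that is known before acquisition.

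Our construction is a form of interference alignment [6], since it confines many interfering columns to a proper subspace. Like dyadic range sketches [7], it treats each scale separately. Its rows are supported on Cantor-type sets with holes at a prescribed fraction of the scales. The tradeoff between that fraction and the dimension of a set or measure is studied under the name mean porosity [8]. It is a scalar counterpart of the case $B=1$ of (1).

The closest precedents for our SNR converse concern quantum random access codes. Nayak [9] accumulated matrix entropy along a binary tree, and we use the same tree. Ben-Aroya, Regev, and de Wolf [10] explained why this entropy argument does not extend from one bit to several. Using hypercontractivity instead, they proved that if $n$ bits are encoded in $a$ qubits, then parities of $B$ bits can be predicted with bias at most $O(a/n)^{B/2}$. We replace entropy by a sequence of trace functionals and exploit the exact nulls of the filter. This gives the exponent $B$ and the leading constant in (1).

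### D. Organization

Section II sets up the model. Section III gives the construction. Sections IV and V establish the two laws, and Section VI concludes.

## II. Compressive Measurements and Stopbands

### A. Bands and Guard Bands

We work in the sparsity basis, with coordinates $[N]=\{1,\dots,N\}$. A *band* is a nonempty set of consecutive indices. A *pattern* $\mathcal I$ is a collection of at most $B$ bands, possibly empty, and $I$ denotes their union. The *passband* of $\mathcal I$ is

$$\{j:\ \operatorname{dist}(j,J)>\epsilon|J|\text{ for all }J\in\mathcal I\}.$$

Let $\Sigma_K(\mathcal I)$ be the set of $K$-sparse vectors supported in the passband. We observe

$$y=\Phi(s+x_I+\xi),$$

where $\Phi$ is a real $M\times N$ matrix, $s\in\Sigma_K(\mathcal I)$, $x_I$ is an arbitrary vector supported on $I$, and $\xi$ is white Gaussian noise of variance $\sigma^2$. The processing may depend on $\mathcal I$, but $\Phi$ may not.

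We write $\Phi_I$ for the columns indexed by $I$, and $\|\cdot\|$ for the Euclidean or operator norm. A matrix $A$ is a *$\delta$-stable embedding* of a set $\mathcal S$ if

$$(1-\delta)\|s\|^2\le\|As\|^2\le(1+\delta)\|s\|^2\quad\text{for all }s\in\mathcal S.$$

### B. Detection After Cancellation

Let $P$ be the orthogonal projection onto the row space of $\Phi$. Let $P_I$ be the orthogonal projection onto the vectors in that row space that vanish on $I$. Within the row space, these vectors form the orthogonal complement of the set of all $Px_I$. Hence

$$\|P_Is\|=\min_{x_I}\|P(s+x_I)\|. \tag{2}$$

The following is the detection formula of [1] with interference included. Here $Q$ is the standard Gaussian tail function.

*Lemma 1:* Consider testing for the presence of a known $s$, with false alarm rate at most $\alpha$ for every $x_I$. The largest detection rate that can be guaranteed for every $x_I$ is
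$$Q\left(Q^{-1}(\alpha)-\|P_Is\|/\sigma\right).$$

*Proof:* Observing $y$ is equivalent to observing $P(s+x_I+\xi)$. Correlating with $P_Is$ removes $x_I$ and attains this rate. For the converse, take no interference when $s$ is absent and the minimizer in (2) when $s$ is present, and apply the Neyman–Pearson lemma. ■

We therefore define the *efficiency* of $\Phi$ by

$$\gamma(\Phi)=\frac NM\ \min_{\mathcal I}\ \min_{0\ne s\in\Sigma_K(\mathcal I)}\frac{\|P_Is\|^2}{\|s\|^2}.$$

The guaranteed fraction of the SNR is $\gamma(\Phi)M/N$. The empty pattern and the bound $\operatorname{tr}P\le M$ give $\gamma(\Phi)\le1$.

### C. Standard Tools

We use the following published results.

**(F1)** If a matrix with $W>2k$ columns is a $\frac12$-stable embedding of the $2k$-sparse vectors, then its rank is at least $\frac14k\ln(W/k)$ [11, Theorem 1.4]. The result is stated there for the number of rows. It applies to the rank after choosing an orthonormal basis of the range.

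**(F2)** Let $X$ be an $M\times N$ matrix with independent entries $X_{rj}\sim\mathcal N(0,b_{rj}^2)$. Put $\sigma_1^2=\max_r\sum_jb_{rj}^2$, $\sigma_2^2=\max_j\sum_rb_{rj}^2$, and $\sigma_*=\max|b_{rj}|$. For $0<\delta\le\frac12$ [12, Theorem 3.1],
$$\mathbb E\|X\|\le(1+\delta)\left(\sigma_1+\sigma_2+5\sigma_*\sqrt{\frac{\ln\min(M,N)}{\ln(1+\delta)}}\right).$$

**(F3)** For concave $f$, the map $A\mapsto\operatorname{tr}f(A)$ is concave on positive semidefinite matrices, and $\operatorname{tr}f(A)\le\sum_if(A_{ii})$ [13].

**(F4)** For $A\succeq0$ and $C\succ0$, the relative entropy
$$D(A\|C)=\operatorname{tr}(A\ln A-A\ln C-A+C)$$
is nonnegative. It does not increase when both matrices are replaced by their block-diagonal parts with respect to an orthogonal decomposition [13], [14].

**(F5)** Given two orthogonal projections, the space is an orthogonal sum of subspaces of dimension one or two that are invariant under both. On each two-dimensional summand, both projections have rank one (Jordan's lemma; see [15]).

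We also use the Chernoff and Bernstein inequalities, Gaussian concentration, and nets of the sphere [16].

## III. Filtering With Masked Measurements

### A. Problem Setup

We seek rows whose supports often miss a given band while containing a given passband index.

Let $N=2^\nu$, and say that a dyadic interval of length $2^h$ has *height* $h$. Given a set $Z\subset[\nu]$, form a random *mask* $U\subset[N]$ as follows. Every dyadic interval whose height lies in $Z$ discards one of its two halves, uniformly and independently. The mask consists of the indices that are never discarded. Thus

$$|U|=2^{-|Z|}N,\qquad \Pr(j\in U)=2^{-|Z|}.$$

The *scale* of a band $J$ is $\lceil\log_2|J|\rceil$. Call $J$ *long* if $|J|>K$, and *short* otherwise. The scales of long bands lie among $n_0=\lceil\log_2(N/K)\rceil$ consecutive integers.

Fix $\delta\in(0,\frac12]$ and positive integers $d,q$, and set

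$$u=\lceil\log_2(2/\epsilon)\rceil,\quad w=\lceil\log_2(8B/\delta)\rceil,\quad R=\lceil n_0/d\rceil,\quad p=2^{-q(d+u+w)}.$$

We say that $Z$ *covers* the scale $t$ if it contains every $h\in[\nu]$ with $t-u<h\le t+w$. Split the $n_0$ scales into $R$ groups of at most $d$ consecutive scales. Each group can be covered with $d+u+w$ heights.

The rows of $\Phi$ are generated independently. For row $r$:

1) choose $q$ distinct groups uniformly at random;
2) take a set $Z_r$ that covers them, padded by a fixed rule to exactly $q(d+u+w)$ heights;
3) draw a mask $U_r$ from $Z_r$;
4) fill $U_r$ with independent $\mathcal N(0,1/(pM))$ entries, and put zeros elsewhere.

### B. Theory

*Lemma 2:* Suppose that $Z$ covers the scale of $J$ and that $\operatorname{dist}(j,J)>\epsilon|J|$. Then
$$\Pr(U\cap J\ne\emptyset\mid j\in U)\le 2^{1-w}\le\frac{\delta}{4B}.$$

*Proof:* Let $t$ be the scale of $J$. Call the dyadic intervals of height $t_-=\max(t-u,0)$ *cells*, and those of height $\min(t+w,\nu)$ *blocks*. The cell containing $j$ misses $J$, because either it equals $\{j\}$ or its length is $2^{t-u}\le\epsilon2^{t-1}<\epsilon|J|$.

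Given $j\in U$, all other cells in the block of $j$ are discarded. If there is only one block, we are done. Otherwise, the choices inside the other blocks are independent of the event $j\in U$, and each of their cells survives with conditional probability at most $2^{t_--t-w}$. The band $J$ meets at most $2^{t-t_-+1}$ cells, so a union bound applies. ■

*Theorem 1:* There is an absolute constant $C_0$ with the following property. Suppose that $N$ is a power of two, $M\le N$, $L\ge1$, and $B\le q\le R$. Put $\gamma_0=((q-B+1)/R)^B$, and suppose that

$$\delta^2\gamma_0\,pM\ge C_0BKL. \tag{3}$$

Then with positive probability both of the following hold.

1) For every pattern $\mathcal I$ there are an orthogonal projection $T$ and a number $\gamma_{\mathcal I}\ge\gamma_0$ such that $T\Phi_I=0$ and $T\Phi/\sqrt{\gamma_{\mathcal I}}$ is a $\delta$-stable embedding of $\Sigma_K(\mathcal I)$.

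2) $\|\Phi\|\le(1+\delta)(\sqrt{N/M}+3)$.

*Proof:* Condition (3) gives $pN\ge1$, so the sets $Z_r$ fit inside $[\nu]$. There are at most $N^{2B}$ patterns, and $\ln N\le2KL$.

Say that a row *serves* $\mathcal I$ if its groups contain the scales of all long bands of $\mathcal I$. Let $\gamma_{\mathcal I}$ be the probability of this event. If these scales occupy $B'\le B$ groups, then
$$\gamma_{\mathcal I}=\prod_{i=0}^{B'-1}\frac{q-i}{R-i}\ge\gamma_0.$$

Call a row *clean* if it serves $\mathcal I$ and its mask misses all long bands of $\mathcal I$. For $j$ in the passband, let $X_{\mathcal I,j}$ count the clean rows whose masks contain $j$. By Lemma 2, this variable is binomial with mean between $(1-\delta/4)\gamma_{\mathcal I}pM$ and $\gamma_{\mathcal I}pM$. The Chernoff inequality, a union bound, and (3) show that with probability at least $0.9$,

$$\left|\frac{X_{\mathcal I,j}}{pM}-\gamma_{\mathcal I}\right|\le\frac{\delta\gamma_{\mathcal I}}2\quad\text{for all such pairs }(\mathcal I,j). \tag{4}$$

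Fix groups and masks satisfying (4). For a given pattern, let $T$ project onto the vectors of $\mathbb R^M$ that are supported on the clean rows and orthogonal to all columns in short bands. Then $T\Phi_I=0$.

Condition on the columns in short bands. This fixes $T$ and does not affect the passband columns. For a unit vector $s\in\Sigma_K(\mathcal I)$, the vector $\Phi s$ is centered Gaussian with a diagonal covariance $\Delta$ satisfying

$$\Delta_{rr}\le\frac1{pM},\qquad \sum_{r\text{ clean}}\Delta_{rr}=\sum_js_j^2\frac{X_{\mathcal I,j}}{pM}.$$

The short bands remove at most $BK$ dimensions. They therefore reduce this sum by at most $BK/(pM)\le\delta\gamma_{\mathcal I}/4$, and so

$$\left|\mathbb E\|T\Phi s\|^2-\gamma_{\mathcal I}\right|\le\tfrac34\delta\gamma_{\mathcal I}. \tag{5}$$

The variable $\|T\Phi s\|^2$ is a weighted sum of squares of independent standard Gaussians. The weights are at most $1/(pM)$ and sum to at most $2\gamma_{\mathcal I}$. By Bernstein's inequality, the quadratic form
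$$s\mapsto\|T\Phi s\|^2-\mathbb E\|T\Phi s\|^2$$
exceeds $\delta\gamma_{\mathcal I}/8$ in absolute value at a given unit vector with probability at most $2e^{-c\delta^2\gamma_0pM}$, where $c>0$ is absolute.

On each support, take a $\frac14$-net of the unit sphere with at most $9^K$ points. The maximum absolute value of a quadratic form on the sphere is at most twice its maximum on the net. We take a union bound over at most $N^{2B}(9eN/K)^K$ pairs of a pattern and a net point. By (3) and (5), the first assertion holds with probability at least $0.9$.

For the second assertion, apply (F2) with the masks fixed. We have $\sigma_1^2=N/M$ and $\sigma_*^2=1/(pM)$. The empty pattern in (4) gives $\sigma_2^2\le2$. By (3), it follows that $\mathbb E\|\Phi\|\le(1+\delta)(\sqrt{N/M}+2)$. By Gaussian concentration, $\|\Phi\|$ exceeds its mean by more than $1$ with probability at most $e^{-pM/2}\le0.1$. ■

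### C. Discussion

Randomness is used only to select $\Phi$. The resulting guarantee is deterministic and covers all patterns at once. Long bands are removed by discarding rows, and the projection of [1] is needed only for the at most $BK$ columns in short bands.

## IV. The Number of Measurements

### A. Problem Setup

Call a matrix $A$ *$b$-tunable* if, for every pattern $\mathcal I$ of at most $b$ bands of its columns, there is a matrix $T$ such that $TA_I=0$ and $TA$ is a $\frac12$-stable embedding of $\Sigma_K(\mathcal I)$. We place no restriction on the norm of $T$.

### B. Theory

*Theorem 2:* Let $K\ge2$, $0<\epsilon\le1$, and $N/K\ge(4/\epsilon)^{2B+2}$. The smallest number of rows of a $B$-tunable matrix with $N$ columns is
$$\Theta\left(KL^{B+1}/\epsilon^B\right),$$
with constants depending only on $B$.

*Proof:* For the upper bound, round $N$ up to a power of two and delete the extra columns afterwards. Apply Theorem 1 with $\delta=\frac12$, $d=1$, and $q=B$. Then $\gamma_0=n_0^{-B}$ and $1/p\le(256B/\epsilon)^B$, so (3) holds for an $M$ of the stated order. If this $M$ exceeds $N$, use the identity matrix instead.

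For the lower bound, put $a=\lfloor(N/K)^{1/(B+1)}\rfloor$. The hypothesis gives
$$a\ge9/\epsilon^2,\qquad \ln a\ge L/(2B+2).$$
Let $r_b$ be the smallest rank of a $b$-tunable matrix with $W_b=Ka^{b+1}$ columns. Since $W_B\le N$, it suffices to bound $r_B$. By (F1) with $k=\lfloor K/2\rfloor$, we have $r_0\ge\frac1{12}K\ln a$.

Let $b\ge1$, and let $A$ be $b$-tunable with $W_b$ columns. Define

$$z_0=0,\qquad z_t=\lfloor(1+\epsilon)z_{t-1}\rfloor+W_{b-1},$$

and let $J_t$ consist of the last $W_{b-1}$ indices of $[z_t]$. For $t>1$, the band $J_t$ lies in the passband of the single band $[z_{t-1}]$.

We have $z_t\le W_{b-1}e^{\epsilon t}/\epsilon$, so $z_t\le W_b$ whenever $t\le\ln(\epsilon a)/\epsilon$. Since $\epsilon a\ge3\sqrt a$, at least $(\ln a)/(2\epsilon)$ positive integers $t$ qualify.

Let $\Pi_t$ project onto the orthogonal complement of the first $z_{t-1}$ columns of $A$. We claim that $\Pi_tA_{J_t}$ is $(b-1)$-tunable. Given a pattern of at most $b-1$ bands in $J_t$, add the band $[z_{t-1}]$ if $t>1$. A filter $T$ for the enlarged pattern satisfies $T=T\Pi_t$, so it also works for $\Pi_tA_{J_t}$. This proves the claim, and hence

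$$\operatorname{rank}A_{[z_t]}-\operatorname{rank}A_{[z_{t-1}]}\ge\operatorname{rank}(\Pi_tA_{J_t})\ge r_{b-1}.$$

Summing over $t$ gives $r_b\ge r_{b-1}(\ln a)/(2\epsilon)$. The result follows by induction. ■

### C. Discussion

Starting from the usual $KL$ measurements, each tunable band multiplies the requirement by a factor of order $L/\epsilon$. The guard band cannot be dropped. If $\epsilon=0$, each column must lie outside the span of its predecessors, which forces $M\ge N$.

## V. The Loss in SNR

### A. Problem Setup

Let $\gamma^*$ be the supremum of $\gamma(\Phi)$ over all $M\times N$ matrices, where $K\le M\le N$.

To bound $\gamma^*$, we arrange groups of $K$ columns on a binary tree. The interfering bands are siblings of nodes on the path to the signal. Whenever a subtree survives the cancellation of its sibling, the entropy at their parent increases. For $B=1$, it is enough to add up these increases. For larger $B$, we must follow the spectrum through successive projections. We do so with functions that behave like $x\ln^b(1/x)$, where $b$ is the number of bands still to be cancelled.

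### B. Theory

We begin with one node of the tree. Throughout, $\mathbb E_c$ denotes the average over $c\in\{0,1\}$.

*Lemma 3:* Let $A_0,A_1\succeq0$ and $C\succ0$. Let $\Pi_0,\Pi_1$ be orthogonal projections with $\Pi_0A_1=\Pi_1A_0=0$. Then

$$D(A_0\|C)+D(A_1\|C)\ge(\ln2)\left(\operatorname{tr}\Pi_0A_0+\operatorname{tr}\Pi_1A_1\right).$$

*Proof:* Decompose the space by (F5), and replace $A_0,A_1,C$ by their block-diagonal parts. This preserves the hypotheses and the right side. By (F4), it does not increase the left side. We may therefore work in one block.

With $\bar A=\mathbb E_cA_c$, the left side equals $\chi+2D(\bar A\|C)\ge\chi$, where
$$\chi=\operatorname{tr}(A_0\ln A_0+A_1\ln A_1-2\bar A\ln\bar A).$$

Suppose that the block has dimension one. If $\Pi_0A_0\ne0$, then $A_1=0$ and $\chi=A_0\ln2$, as required. The case $\Pi_1A_1\ne0$ is symmetric. Otherwise the right side is zero.

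In dimension two, $A_c=a_cv_cv_c^T$, where $v_c$ is a unit vector spanning $\ker\Pi_{1-c}$. Thus $\operatorname{tr}\Pi_cA_c=\theta a_c$, with $\theta=1-\langle v_0,v_1\rangle^2$. By homogeneity of $\chi$, we may assume $a_0+a_1=1$. The eigenvalues $\lambda$ and $1-\lambda$ of $A_0+A_1$ satisfy $\lambda(1-\lambda)=\theta a_0a_1$, and
$$\chi=\ln2-H(a_0)+H(\lambda),$$
where $H$ is the binary entropy in nats.

Now
$$\frac{H(x)}{x(1-x)}=\psi(x)+\psi(1-x),\qquad \psi(x)=\int_0^1\frac{dt}{1-t+tx}.$$
This ratio is convex and symmetric about $\frac12$. Since $\lambda$ is at least as far from $\frac12$ as $a_0$ is, we obtain $H(\lambda)\ge\theta H(a_0)$. (This is immediate if $\theta a_0a_1=0$.) Hence
$$\chi\ge\ln2-(1-\theta)H(a_0)\ge\theta\ln2. \qquad ■$$

Next we extend this entropy inequality to other trace functionals. Let $\mathcal C$ be the class of bounded, continuous, concave, nondecreasing functions on $[0,\infty)$ that vanish at $0$ and are positive elsewhere. Define

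$$(\Gamma f)(x)=\int_1^\infty\frac{f(xt)}{t^2}\,dt.$$

Since $\Gamma f$ is an average of dilates of $f$, it belongs to $\mathcal C$. Also $\Gamma f\ge f$.

*Lemma 4:* Let $f\in\mathcal C$ and $F=\Gamma f$. Let $\rho_0,\rho_1\succeq0$, let $\rho=\mathbb E_c\rho_c$, and let $\Pi_c$ be the orthogonal projection onto $\ker\rho_{1-c}$. Then

$$\operatorname{tr}F(\rho)-\mathbb E_c\operatorname{tr}F(\rho_c)\ge(\ln2)\,\mathbb E_c\operatorname{tr}\left(\Pi_cf(\rho_c)\right).$$

*Proof:* Restricting to the range of $\rho$, we may assume $\rho\succ0$. From $F(x)=x\int_x^\infty f(t)t^{-2}dt$ we get $F(x)-xF'(x)=f(x)$, and so $F''(x)=-f'(x)/x$ almost everywhere.

We claim that for $x>0$ and $\lambda\ge0$,

$$F(x)+F'(x)(\lambda-x)-F(\lambda)\ \ge\ f(\lambda)\ln\frac{f(\lambda)}{f(x)}-f(\lambda)+f(x). \tag{6}$$

For $\lambda=0$, both sides equal $f(x)$. For $\lambda>0$, both sides are locally Lipschitz in $x$ and vanish at $x=\lambda$. The derivative of the left side minus the right side is
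$$f'(x)\left(\frac{f(\lambda)}{f(x)}-\frac\lambda x\right).$$
Since $f'\ge0$ and $f(x)/x$ is nonincreasing, this is nonnegative for $x>\lambda$ and nonpositive for $x<\lambda$. This proves (6).

We lift (6) to matrices as in Klein's inequality [13]. Apply it to an eigenvalue $\lambda$ of $\rho_c$ and an eigenvalue $x$ of $\rho$. Multiply by the squared inner product of the corresponding unit eigenvectors, and sum over both eigenbases. This gives

$$\operatorname{tr}\left[F(\rho)+F'(\rho)(\rho_c-\rho)-F(\rho_c)\right]\ge D\left(f(\rho_c)\,\|\,f(\rho)\right).$$

On averaging over $c$, the term containing $F'$ vanishes. Now apply Lemma 3 with $A_c=f(\rho_c)$ and $C=f(\rho)$. ■

We can now treat the whole tree. Fix $\eta\in(0,1]$ and define functions in $\mathcal C$ by

$$f_0(x)=\min(x,1),\qquad g_b(x)=\frac{f_{b-1}(\eta x)}\eta,\qquad f_b=\frac{\Gamma g_b}{\ln2}\quad(b\ge1).$$

Let $(\rho_v)$ be a family of positive semidefinite matrices indexed by $v\in\{0,1\}^n$. For $S\subset[n]$, let $\Pi_{v,S}$ project onto the common kernel of those $\rho_{v'}$ for which the first position where $v'$ differs from $v$ lies in $S$. For $S=\emptyset$, it is the identity.

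*Lemma 5:* Let $\rho$ be the average of the $\rho_v$. For every $b\ge0$,

$$Y_b:=\sum_{|S|=b}2^{-n}\sum_v\operatorname{tr}f_0\left(\Pi_{v,S}\,\rho_v\,\Pi_{v,S}\right)\le(1+\eta)^n\operatorname{tr}f_b(\rho). \tag{7}$$

Moreover, for $b\ge1$ and $0<x\le1$,

$$f_b(x)\le\frac x{b!}\left(\frac{\ln(1/x)+b\ln(e/\eta)}{\ln2}\right)^b. \tag{8}$$

*Proof:* For $b=0$, (7) follows from (F3). For $b\ge1$ we use induction on $n$. The sum is empty when $n=0$.

Let $\rho_c$ be the average of the subfamily with $v_1=c$, and define $\Pi_c$ as in Lemma 4. The sets $S$ with $1\notin S$ contribute the average over $c$ of the quantity $Y_b$ for that subfamily.

The sets with $1\in S$ contribute the average over $c$ of the quantity $Y_{b-1}$ for the projected subfamily $(\Pi_c\rho_v\Pi_c)_{v_1=c}$. Indeed, let $W$ be the range of $\rho_{1-c}$. For any subspace $W'$, the sum $W+W'$ is the orthogonal sum of $W$ and $\Pi_cW'$. Thus projecting away $W+W'$ is the same as applying $\Pi_c$ and then projecting away $\Pi_cW'$.

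By the induction hypothesis, it remains to prove

$$\mathbb E_c\left[\operatorname{tr}f_b(\rho_c)+\operatorname{tr}f_{b-1}(\Pi_c\rho_c\Pi_c)\right]\le(1+\eta)\operatorname{tr}f_b(\rho). \tag{9}$$

Take a spectral decomposition $\rho_c=\sum_i\lambda_ie_ie_i^T$, and put $r_i=\|\Pi_ce_i\|^2$. The matrix $\Pi_c\rho_c\Pi_c$ has the same nonzero eigenvalues as the Gram matrix of the vectors $\sqrt{\lambda_i}\,\Pi_ce_i$. By (F3),
$$\operatorname{tr}f_{b-1}(\Pi_c\rho_c\Pi_c)\le\sum_if_{b-1}(r_i\lambda_i).$$
We have $f_{b-1}(r\lambda)\le\max(r,\eta)\,g_b(\lambda)$, by monotonicity if $r\le\eta$ and by concavity if $r>\eta$. Since $g_b\le f_b$, it follows that

$$\operatorname{tr}f_{b-1}(\Pi_c\rho_c\Pi_c)\le\operatorname{tr}\left(\Pi_cg_b(\rho_c)\right)+\eta\operatorname{tr}f_b(\rho_c).$$

By Lemma 4 applied to $g_b$, the first term on the right has average at most $\operatorname{tr}f_b(\rho)-\mathbb E_c\operatorname{tr}f_b(\rho_c)$. By (F3), the second has average at most $\eta\operatorname{tr}f_b(\rho)$. This proves (9), and hence (7).

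Finally, $\Gamma$ commutes with dilations, so $f_b(x)=(\eta\ln2)^{-b}(\Gamma^bf_0)(\eta^bx)$. By induction, $(\Gamma^bf_0)(z)=1$ for $z\ge1$, while for $0<z\le1$,

$$(\Gamma^bf_0)(z)=z\sum_{i=0}^b\frac{\ln^i(1/z)}{i!}\le\frac z{b!}\left(\ln(1/z)+b\right)^b.$$

The last step follows from the binomial theorem and $b^{b-i}\ge(b-i)!$. Taking $z=\eta^bx$ gives (8). ■

*Theorem 3:* For every $B\ge1$ there is a constant $C_B$ with the following property. If $L\ge C_B$, $K\le M\le N$, and $0<\epsilon\le1$, then every $M\times N$ matrix satisfies

$$\gamma(\Phi)\le\left(\log_2(2+\epsilon)\cdot\frac{m+C_B\ln L}{L}\right)^B.$$

*Proof:* Write $\gamma=\gamma(\Phi)$. This number depends only on $M$ and the row space, so we may assume $\Phi^T\Phi=(N/M)P$. The squared column norms then sum to at most $N$. By (2),

$$\min_{x_I}\|\Phi(s+x_I)\|^2\ge\gamma\|s\|^2\quad\text{for all }\mathcal I\text{ and }s\in\Sigma_K(\mathcal I). \tag{10}$$

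Put $n=\lfloor(L-\ln L)/\ln(2+\epsilon)\rfloor$, and define
$$\ell_0=K,\qquad \ell_{h+1}=2\ell_h+\lfloor\epsilon\ell_h\rfloor.$$
Then $\ell_n\le K(2+\epsilon)^n\le N/L$.

Build a binary tree of bands with a root of length $\ell_n$. The children of a band of length $\ell_{h+1}$ are its first $\ell_h$ and its last $\ell_h$ indices. The distance between these siblings exceeds $\epsilon\ell_h$. Each leaf $v\in\{0,1\}^n$ indexes a submatrix $\Phi_v$ with $K$ columns. Set $\rho_v=\Phi_v\Phi_v^T$.

The root can be placed in at least $N(1-1/L)$ positions. Averaging over these positions, we find one for which
$$\operatorname{tr}\rho\le\kappa K,\qquad\kappa=L/(L-1).$$

Fix a leaf $v$ and a set $S$ of $B$ levels. The siblings of the nodes at those levels on the path to $v$ form a pattern whose passband contains the leaf. The projection $\Pi_{v,S}$ removes only the span of certain columns in that pattern. By (10), $\Pi_{v,S}\Phi_v$ therefore has $K$ singular values that are at least $\sqrt\gamma$. Since $\gamma\le1$,

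$$Y_B\ge\binom nBK\gamma\ge\frac{(n-B+1)^B}{B!}K\gamma. \tag{11}$$

On the other hand, concavity and monotonicity give
$$\operatorname{tr}f_B(\rho)\le Mf_B(\kappa K/M)\le\kappa Mf_B(K/M).$$
Apply Lemma 5 with $\eta=L^{-2}$, so that $(1+\eta)^n\le e^{2/L}$. Combining (7), (8), and (11), we obtain

$$\gamma\le\kappa e^{2/L}\left(\frac{m+B+2B\ln L}{(n-B+1)\ln2}\right)^B\le\kappa e^{2/L}\left(\log_2(2+\epsilon)\,\frac{m+B+2B\ln L}{L-\ln L-2B}\right)^B.$$

The factors $\kappa$, $e^{2/L}$, and $L/(L-\ln L-2B)$ are all $1+O_B(\ln L/L)$. Since $m\le L$, they can be absorbed into $C_B\ln L$. ■

The masked matrices of Section III provide the matching lower bound on $\gamma^*$.

*Theorem 4:* Fix $B$, and let $N$ be a power of two.

1) For each fixed $\epsilon$ there is a $c>0$ such that $\gamma^*\ge c(m/L)^B$ whenever $L$ is sufficiently large and $KL^{B+2}\le M\le N$.

2) Along any sequence of parameters with $K\le M=o(N)$ and $\ln(L/\epsilon)=o(m)$, we have $\gamma^*\ge(1-o(1))(m/L)^B$.

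*Proof:* For the matrix and filters of Theorem 1, and for every $x_I$,
$$\|T\Phi s\|=\|T\Phi(s+x_I)\|\le\|\Phi\|\,\|P(s+x_I)\|.$$
By (2), whenever that theorem applies,

$$\gamma^*\ge\frac{(1-\delta)\gamma_0}{(1+\delta)^2\left(1+3\sqrt{M/N}\right)^2}. \tag{12}$$

Write $\mu=\log_2(M/K)$. In both cases below, $d\ge1$ for large $L$ and $qd\le\mu\le n_0$, so $q\le R$. We also have $\gamma_0\ge n_0^{-B}$.

For the first assertion, take $\delta=\frac12$, $q=B$, and $d=\lfloor\mu/(2B(B+2))\rfloor$. Then
$$pM/K\ge2^{-B(u+w)}(M/K)^{1-1/(2B+4)}\ge2^{-B(u+w)}L^{B+3/2},$$
so (3) holds for large $L$. Moreover, $\gamma_0=R^{-B}\ge(d/(2n_0))^B$. Now apply (12).

For the second assertion, fix $\delta$, and take $q=\lceil B/\delta\rceil$ and $d=\lfloor(1-\delta)\mu/q\rfloor$. Then $pM/K\ge2^{\delta\mu-q(u+w)}$. Since $u+w+\ln L=o(\mu)$, condition (3) eventually holds. Using $d\le n_0/q\le\delta n_0$, we get

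$$\gamma_0^{1/B}\ge\frac{(1-\delta)qd}{n_0+d}\ge\frac{1-\delta}{1+\delta}\cdot\frac{(1-\delta)\mu-q}{n_0}.$$

Here $\mu\to\infty$ and $\mu/n_0=(1-o(1))m/L$. Substitute into (12), take the lower limit along the sequence, and then let $\delta\to0$. ■

*Corollary 1:* In the first setting of Theorem 4, $\gamma^*=\Theta((m/L)^B)$, with constants depending on $B$ and $\epsilon$. In the second setting, if also $\epsilon\to0$, then

$$\gamma^*=(1+o(1))\left(\frac{\ln(M/K)}{\ln(N/K)}\right)^B.$$

*Proof:* Combine Theorems 3 and 4. In the first setting $\ln L=O(m)$. In the second, $\ln L=o(m)$ and $\log_2(2+\epsilon)\to1$. ■

### C. Discussion

The construction explains the formula. There are about $\log_2(N/K)$ possible scales for a long band. A row must retain roughly a fraction $K/M$ of the indices, so it can cover about $\log_2(M/K)$ scales. It is prepared for one band with probability about $m/L$, and for $B$ bands with probability about $(m/L)^B$. Theorem 3 shows that, in the limit of Corollary 1, arbitrary matrices and filters do no better than discarding the unprepared rows.

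By Lemma 1, the bound applies equally to nonlinear detectors. Their best guaranteed performance is that of the uncompressed matched filter with its SNR multiplied by $\gamma^*M/N$.

## VI. Conclusion

We have shown that the number of measurements need not exceed the dimension of the interference when that interference occupies a fixed number of guarded bands. Within the stated parameter ranges, each band costs a factor of order $L/\epsilon$ in measurements and a factor asymptotic to $L/m$ in SNR, and both costs are optimal.

Three questions remain open here. For fixed $\epsilon$, our asymptotic SNR bounds differ by the factor $(\log_2(2+\epsilon))^B$. We have not determined the dependence on $B$ when it grows with $N$. Finally, our converses assume exact cancellation or unrestricted interference power, so they do not cover filters with finite stopband attenuation.

## References

[1] M. A. Davenport, P. T. Boufounos, M. B. Wakin, and R. G. Baraniuk, "Signal processing with compressive measurements," *IEEE J. Sel. Topics Signal Process.*, vol. 4, no. 2, pp. 445–460, 2010.

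[2] L.-H. Chang and J.-Y. Wu, "Achievable angles between two compressed sparse vectors under norm/distance constraints imposed by the restricted isometry property: A plane geometry approach," arXiv:1202.1144, 2012.

[3] L. Jacques, "A short note on compressed sensing with partially known signal support," arXiv:0908.0660, 2009.

[4] M. A. Davenport and M. B. Wakin, "Compressive sensing of analog signals using discrete prolate spheroidal sequences," *Appl. Comput. Harmon. Anal.*, vol. 33, no. 3, 2012.

[5] J. Pierzchlewski, T. Arildsen, and T. Larsen, "Compressed sensing based direct conversion receiver with interference reducing sampling," arXiv:1404.6150, 2014.

[6] V. R. Cadambe and S. A. Jafar, "Interference alignment and degrees of freedom of the $K$-user interference channel," *IEEE Trans. Inf. Theory*, vol. 54, no. 8, 2008.

[7] G. Cormode and S. Muthukrishnan, "An improved data stream summary: The count-min sketch and its applications," *J. Algorithms*, vol. 55, no. 1, 2005.

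[8] D. Beliaev, E. Järvenpää, M. Järvenpää, A. Käenmäki, T. Rajala, S. Smirnov, and V. Suomala, "Packing dimension of mean porous measures," arXiv:0705.2447, 2007.

[9] A. Nayak, "Optimal lower bounds for quantum automata and random access codes," in *Proc. IEEE Symp. Found. Comput. Sci. (FOCS)*, 1999.

[10] A. Ben-Aroya, O. Regev, and R. de Wolf, "A hypercontractive inequality for matrix-valued functions with applications to quantum computing and LDCs," in *Proc. IEEE Symp. Found. Comput. Sci. (FOCS)*, 2008.

[11] M. A. Davenport, M. F. Duarte, Y. C. Eldar, and G. Kutyniok, "Introduction to compressed sensing," in *Compressed Sensing: Theory and Applications*. Cambridge, U.K.: Cambridge Univ. Press, 2012.

[12] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, vol. 44, no. 4, pp. 2479–2506, 2016.

[13] E. A. Carlen, "Trace inequalities and quantum entropy: An introductory course," in *Entropy and the Quantum*, Contemp. Math., vol. 529. Providence, RI: AMS, 2010.

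[14] G. Lindblad, "Expectations and entropy inequalities for finite quantum systems," *Commun. Math. Phys.*, vol. 39, 1974.

[15] P. R. Halmos, "Two subspaces," *Trans. Amer. Math. Soc.*, vol. 144, 1969.

[16] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
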